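# The Price of Time Reversal in Online Learning with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-time model of delayed feedback, each round is an interval running from a prediction to its observation. Reflecting the timeline turns delays into the dual-delays of Ryabchenko, Attias and Roy. It preserves the horizon $T$, the total delay $d_{\rm tot}$ and the maximum backlog $\sigma_{\max}$, so the standard regret bounds cannot tell the two directions apart. We ask whether the minimax regret can, and find the largest possible discrepancy in four regimes.

With known delays, reversal changes the minimax regret by a factor $O(\log T)$, for every feedback model and every loss class containing the zero loss. For online convex optimization with first-order feedback, the factor is $O(\log\sigma_{\max})$ in every norm, even with unknown delays. One linear example shows that both bounds are tight. With unknown delays and general feedback, the worst factor is $\Theta(\sigma_{\max})$: there is a bandit problem with regret $\Omega(T^{2/3})$ in one direction of time and $O(\sqrt T)$ in the other.

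## 1 Introduction

In online learning with delays, a player must keep choosing actions while the feedback for earlier ones is pending. The cost of waiting is usually expressed through the total delay $d_{\rm tot}$ or the maximum number $\sigma_{\max}$ of pending observations.

Ryabchenko, Attias and Roy (2026) represent round $t$ by an interval $(l_t,r_t)$ from its prediction time to its observation time. Its delay counts the predictions inside the interval, and its *dual-delay* counts the observations inside it. Their Theorem 3.4 shows that the primal and dual quantities have the same totals and comparable maxima. The dual quantities also describe a game of their own, obtained by running the timeline backwards.

This raises a question: **is a delay pattern as hard as its dual?** The protocol is not symmetric in time. A player sees the past and not the future, and an algorithm for one direction gives no evident algorithm for the other.

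We answer the question for all problems that admit a zero loss. The results are as follows (see Table 1).

1. **Structure of delay patterns (Section 3).** Every pattern splits into $O(\log T)$ parts, each no harder than a sequence of equal batches found inside the pattern.

2. **Known delays (Section 5.1).** This gives a blackbox reduction to batched learning that is optimal within $O(\log T)$ on every pattern, under any feedback. Reversal therefore changes the minimax regret by at most that factor.

3. **First-order feedback (Sections 4 and 5.2).** In any norm, the factor is $O(\log\sigma_{\max})$ even when the delays are unknown. We construct a linear problem in which reversing a list of batch sizes changes the regret by a factor $\Omega(\log T)$. On $\ell_p$ and Schatten-$p$ balls with $1<p<\infty$, the factor for known delays is constant.

4. **Bandit feedback (Section 5.3).** With unknown delays, reversal can change the exponent of the regret from $2/3$ to $1/2$. The gap is of order $\sigma_{\max}$, which is the largest possible.

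| Feedback | Known delays | Unknown delays |
|---|---|---|
| First-order, any norm | $\Theta(\log\sigma_{\max})$ | $\Theta(\log\sigma_{\max})$ |
| Arbitrary | $\Theta(\log T)$ | $\Theta(\sigma_{\max})$ |

*Table 1: The largest ratio between the minimax regrets in the two directions of time, given an upper bound on the displayed parameter.*

**Related work.** The closest work concerns temporal feedback graphs, which record the rounds visible from each round. Delay patterns give transitive graphs. For these graphs and two experts, Gatmiry and Schneider (2024) determine the minimax regret up to a constant, using a convex program that is unchanged by reversal. The preprint *The Direction of Feedback Can Determine Online Learnability* (2026) studies reversal for two experts on general graphs and separates linear from sublinear regret. Its examples are sparse graphs without short cycles, unlike the graphs produced by delays. We keep the delay model and let the learning problem vary.

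For general problems, the best comparison we know of is the factor $\sigma_{\max}+1$ implied by the reduction of Joulani et al. (2013), which extends Weinberger and Ordentlich (2002). We replace it by a logarithm in three regimes and show that it is tight in the fourth.

Xiang et al. (2026) show, in a capacity-constrained model, that early delays can cost polynomially more than late ones for strongly convex losses. That class excludes the zero loss and is outside our setting. Appendix A credits the techniques we use.

## 2 Problem Setting

A *problem* consists of an action set $\mathcal K$, an outcome set $\mathcal Y$, a loss $f(x,y)$ and a signal $\phi(x,y)$. Bandit feedback is the case $\phi=f$.

A *pattern* is a collection $\mathcal I=\{I_t\}_{t=1}^T$ of intervals $I_t=(l_t,r_t)$ with $2T$ distinct endpoints, indexed so that $l_1<\dots<l_T$. Only the order of the endpoints matters. A *family* $\mathcal P$ is a nonempty set of patterns with $T$ rounds.

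> **Online Learning with Delays**
>
> - *Known to the player:* the problem and the family $\mathcal P$.
> - *Pre-game:* the adversary fixes $\mathcal I\in\mathcal P$ and outcomes $y_1,\dots,y_T$.
>
> The following events occur in time order. The player sees the events but not their timestamps.
>
> 1. At time $l_t$, the player chooses $x_t\in\mathcal K$, possibly at random.
> 2. At time $r_t$, the player receives $(t,\phi(x_t,y_t))$.

The minimax regret is
$$\operatorname{Val}(\mathcal P)=\inf_{\text{player}}\ \sup_{\mathcal I\in\mathcal P,\ y_{1:T},\ u\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(f(x_t,y_t)-f(u,y_t)\big).$$
The delays are *known* when $\mathcal P=\{\mathcal I\}$, and we then write $\operatorname{Val}(\mathcal I)$. The following assumption is in force throughout.

**Assumption 2.1.** The differences $f(x,y)-f(x',y)$ are bounded, and there is a *null outcome* $y_0$ with $f(\cdot,y_0)=0$.

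**First-order problems.** In a first-order problem, $\mathcal K\subset\mathbb R^k$ is compact and convex, and $\|\cdot\|$ is any norm. The outcomes are the differentiable convex functions whose gradients on $\mathcal K$ have dual norm at most $1$. The signal is the gradient at the chosen point.

**Notation.** Following Ryabchenko et al. (2026), the delay, backlog, dual-delay and dual-backlog are
$$d_t=|\{s:l_s\in I_t\}|,\quad \sigma_t=|\{s:l_t\in I_s\}|,\quad d^\star_t=|\{s:r_s\in I_t\}|,\quad \sigma^\star_t=|\{s:r_t\in I_s\}|.$$
For a family, $\sigma_{\max}$ is the largest backlog in any of its patterns. We write $[n]=\{1,\dots,n\}$.

## 3 Time Reversal in the Continuous Time Model

### 3.1 Reversal and Its Invariants

**Definition 3.1 (Reversal).** The reversal of $\mathcal I$ is $\mathcal I^\star=\{(-r_t,-l_t)\}_{t=1}^T$, reindexed by left endpoints. For a family, $\mathcal P^\star=\{\mathcal I^\star:\mathcal I\in\mathcal P\}$.

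A *$b$-clique* is a set of $b$ rounds whose intervals share a point. Its *span* is the union of these intervals. We use two packing numbers:

- $N_b(\mathcal I)$ is the largest number of $b$-cliques with pairwise disjoint spans.
- $M_b(\mathcal I)$ is the largest number of $b$-cliques no two of which share a round.

**Lemma 3.2.** In $\mathcal I^\star$, the reflection of $I_t$ has delay $d_t^\star$ and backlog $\sigma_t^\star$. The quantities $d_{\rm tot}$, $\sigma_{\max}$, $N_b$ and $M_b$ are the same for $\mathcal I$ and $\mathcal I^\star$.

*Proof.* Reflection exchanges left and right endpoints and preserves intersections. Moreover, $d_{\rm tot}$ is the number of intersecting pairs, and $\sigma_{\max}+1$ is the largest size of a clique. ∎

### 3.2 Decomposition into Batches

We call cliques with disjoint spans *consecutive batches*. All actions in such a batch are chosen before any of its signals arrive, and all its signals arrive before the next batch starts.

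A pattern is *$(n,b)$-simple* if it splits into at most $n$ groups of at most $b$ rounds, with each group fully observed before the next begins.

**Theorem 3.3.** Every pattern $\mathcal I$ can be partitioned into at most $6\log_2(2T)$ parts, each of which is $(N_b(\mathcal I),b)$-simple for some $b$.

There are two scales to handle: the size of a clique and the length of an interval. Treating all pairs of scales separately would cost two logarithms. The proof in Appendix C follows one monotone path through these pairs, so that the logarithms add.

## 4 Martingale Drift

This section concerns first-order problems. Ryabchenko et al. (2026, Lemma 3.7) bound the cost of delay by the distance a learner's iterate travels while feedback is pending. We apply the same measurement to martingales.

A *martingale in $\mathcal K$* is a process $z_\tau=\mathbb E[u\mid\mathcal F_\tau]$, where $u$ is a $\mathcal K$-valued random variable on a finite filtered probability space. Taking suprema over these processes, define
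$$\mathfrak D(\mathcal I)=\sup_z\sum_{t=1}^T\mathbb E\|z_{r_t}-z_{l_t}\|,\qquad W(n)=\sup_z\sum_{i=1}^n\mathbb E\|z_i-z_{i-1}\|.$$
Splitting a martingale into two halves shows that $W(2n)\le2W(n)$.

**Lemma 4.1.** For every first-order problem and every pattern,
$$\tfrac12\mathfrak D(\mathcal I)\le\operatorname{Val}(\mathcal I)\le\mathfrak D(\mathcal I).$$

The proof is in Appendix D. The lemma shows where an asymmetry can arise, since a martingale run backwards is usually not a martingale.

## 5 Blackbox Reductions and Main Results

Reversal is an involution, so each general upper bound on the ratio also holds with the two directions exchanged.

### 5.1 Known Delays via Batched Learning

Let $V(n,b)$ be the minimax regret on $n$ consecutive batches of size $b$, with $V(0,b)=0$. Set
$$\Lambda(\mathcal I)=\max_{b\ge1}V\big(N_b(\mathcal I),b\big).$$

**Theorem 5.1.** For every problem and every pattern,
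$$\Lambda(\mathcal I)\le\operatorname{Val}(\mathcal I)\le6\log_2(2T)\,\Lambda(\mathcal I).$$

*Proof.* A strategy for $\mathcal I$ can be run on any sub-pattern by simulating null outcomes in the missing rounds. These rounds add no regret, and the player can compute their signals. Since $\mathcal I$ contains $N_b$ consecutive batches of size $b$, the lower bound follows.

A strategy for $n$ batches of size $b$ can be run on any $(n,b)$-simple pattern. Draw its next $b$ actions when a group starts, give unused actions null outcomes, and return the signals once the group is observed. Missing batches are also filled with null outcomes.

Run one such strategy on each part from Theorem 3.3. The outcomes in each part are fixed in advance, and regret against a fixed comparator adds over the parts. ∎

By Lemma 3.2, $\Lambda(\mathcal I)=\Lambda(\mathcal I^\star)$.

**Corollary 5.2.** For every problem and every pattern, $\operatorname{Val}(\mathcal I)\le6\log_2(2T)\operatorname{Val}(\mathcal I^\star)$.

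### 5.2 First-Order Feedback via Martingale Drift

With gradient feedback, the pattern need not be known. Set
$$\Gamma(\mathcal P)=\max_{\mathcal I\in\mathcal P}\ \max_{b\ge1}\ b\,W\big(M_b(\mathcal I)\big).$$

**Theorem 5.3.** For every first-order problem and every family,
$$\tfrac14\Gamma(\mathcal P)\le\operatorname{Val}(\mathcal P)\le4\log_2(2\sigma_{\max}+2)\,\Gamma(\mathcal P).$$

Again $\Gamma(\mathcal P)=\Gamma(\mathcal P^\star)$ by Lemma 3.2.

**Corollary 5.4.** For every first-order problem and every family, $\operatorname{Val}(\mathcal P)\le16\log_2(2\sigma_{\max}+2)\operatorname{Val}(\mathcal P^\star)$.

The next theorem shows that the logarithms in all four statements above are necessary.

**Theorem 5.5.** For every integer $J\ge2$, there are a centrally symmetric polytope $\mathcal K$ and a pattern $\mathcal I$ of consecutive batches, with $T\le32^J$ and $\sigma_{\max}<8^J$, such that the first-order problem on $\mathcal K$ with the $\ell_\infty$ norm satisfies
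$$\operatorname{Val}(\mathcal I)\ge J^2\,8^J\qquad\text{and}\qquad\operatorname{Val}(\mathcal I^\star)\le52\,J\,8^J.$$
There are examples with non-increasing batch sizes and examples with non-decreasing batch sizes.

In a batch of size $b$, each of $d_t,\sigma_t,d^\star_t,\sigma^\star_t$ takes the values $0,\dots,b-1$ once. The two patterns therefore share all four multisets, as well as their overlap graph. No formula based on these data can determine the regret in every geometry within a factor $o(\log T)$. Which direction is harder depends on the domain.

The gap disappears in many familiar geometries. Consider the condition
$$\beta^{-1}\,\mathbb E\max_n\Big\|\sum_{i\le n}\xi_i\Big\|\le\mathbb E\Big\|\sum_i\epsilon_i\xi_i\Big\|\le\beta\,\mathbb E\max_n\Big\|\sum_{i\le n}\xi_i\Big\| \tag{1}$$
for all finite martingale difference sequences $(\xi_i)$ and independent uniform signs $(\epsilon_i)$. By Burkholder's inequality, every space with unconditional martingale differences (UMD) satisfies (1), with $\beta$ depending only on its UMD constant. See Yaroslavtsev (2020, display (2.3) and Remark 2.3). This covers the $\ell_p$ and Schatten-$p$ norms for $1<p<\infty$, with $\beta$ independent of the dimension.

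**Theorem 5.6.** Suppose that $\mathcal K$ is the unit ball of a norm $|\cdot|$, and that both $|\cdot|$ and $\|\cdot\|$ satisfy (1). Then the first-order problem has $\operatorname{Val}(\mathcal I)\le24\beta^2\operatorname{Val}(\mathcal I^\star)$ for every pattern.

Theorems 5.3, 5.5 and 5.6 are proved in Appendix E.

### 5.3 Bandit Feedback with Unknown Delays

Known delays and first-order feedback each keep the gap logarithmic. Without either, it can be polynomial.

**Theorem 5.7.**

(a) For every problem and every family, $\operatorname{Val}(\mathcal P)\le(\sigma_{\max}+1)\operatorname{Val}(\mathcal P^\star)$.

(b) For every integer $m\ge4$, there are a finite problem with bandit feedback and losses in $[0,2]$, and a family with $\sigma_{\max}=m$ and $T=m^6$, such that
$$\operatorname{Val}(\mathcal P)\ge\tfrac19T^{2/3}\qquad\text{and}\qquad\operatorname{Val}(\mathcal P^\star)\le8\sqrt T.$$
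In particular, the ratio is at least $\sigma_{\max}/72$.

In the example, a few rounds of each block start at unpredictable times and are observed when the block ends. After reversal, they start when the block begins and are observed at unpredictable times. Only in the second case can the player tell, before acting, which rounds call for costly exploration.

The proof in Appendix F also gives $\operatorname{Val}(\mathcal I)\le8\sqrt T$ for each single $\mathcal I\in\mathcal P$. Thus Theorem 5.1 cannot be extended to unknown delays.

## 6 Discussion and Future Work

The duality between delays and dual-delays extends to minimax regret up to a logarithmic factor, provided that the delays are known or the feedback is first-order. That factor is necessary, and outside these cases the gap can be polynomial.

Three questions remain. First, for known delays and arbitrary feedback, the worst ratio as a function of $\sigma_{\max}$ alone lies between orders $\log\sigma_{\max}$ and $\sigma_{\max}$. Second, Theorem 5.7 is tight in $\sigma_{\max}$, but we do not know the largest ratio as a power of $T$. Third, our separations use a very large dimension or action set. It would be useful to know whether a polynomial gap occurs in a standard problem such as bandit convex optimization.

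## A Additional Related Work

**Batches and delays.** Batches are a standard source of delay lower bounds, used for example by Masoudian et al. (2022) for non-increasing delays. Yang et al. (2023) turn batched algorithms into delayed ones in stochastic environments. Qiao and Wu (2026) give bounds in terms of the Euclidean norm of the vector of batch sizes, which ignores their order. For multi-armed bandits, Thune et al. (2019) used knowledge of the delay at action time, and Zimmert and Seldin (2020) removed that requirement.

**Martingales and regret.** Lemma 4.1 adapts minimax duality (Abernethy et al., 2009; Srebro et al., 2011) and the use of the comparator's posterior (Bubeck et al., 2015). The quantity $W(n)$ is a vector version of the maximal variation of Mertens and Zamir (1977). Sequential symmetrization is due to Rakhlin et al. (2015). Foster et al. (2017) used UMD inequalities in online learning.

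**Constructions.** The buffers in Appendix E.1 follow the logarithmic method of Bentley and Saxe (1980). The polytope in Appendix E.2 is built from a tree in the style of Littlestone (1988), with varying margins. Appendix F combines pointer chasing (Nisan and Wigderson, 1993) with a costly revealing action (Cesa-Bianchi et al., 2006).

## B General Facts

**Fact B.1 (Gallai).** If a finite collection of open intervals has at most $n$ pairwise disjoint members, then some set of at most $n$ points meets all its members.

*Proof.* Choose a point just left of the smallest right endpoint, delete the intervals containing it, and repeat. The intervals whose right endpoints were used are pairwise disjoint. ∎

**Fact B.2.** For a martingale $z$ and times $a\le b\le c\le d$, we have $\mathbb E\|z_c-z_b\|\le2\,\mathbb E\|z_d-z_a\|$.

*Proof.* Both $z_c-z_a$ and $z_b-z_a$ are conditional expectations of $z_d-z_a$. Apply Jensen's inequality and the triangle inequality. ∎

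**Fact B.3 (Fan, 1953).** Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $L:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_X\sup_YL=\sup_Y\min_XL$.

**Fact B.4 (Azuma–Hoeffding).** A sum of $n$ martingale differences, each bounded by $c$ in absolute value, exceeds $c\sqrt{2nx}$ in absolute value with probability at most $2e^{-x}$.

**Fact B.5 (Zinkevich, 2003).** On a closed convex set of Euclidean diameter $D$, projected gradient ascent with step $D/(G\sqrt n)$ has regret at most $DG\sqrt n$ on every sequence of $n$ gain vectors of Euclidean norm at most $G$.

## C Decomposition into Batches: Proofs

*Proof of Theorem 3.3.* Let $h=\lfloor\log_2T\rfloor$ and $n_j=N_{2^j}(\mathcal I)$, so that
$$T\ge n_0\ge\dots\ge n_{h+1}=0.$$
By Fact B.1, there is a set $C_j$ of at most $n_j$ points meeting the span of every $2^j$-clique. Every interval meets $C_0$. Any clique of intervals that avoid $C_j$ has fewer than $2^j$ members.

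We assign intervals to parts in stages $j=0,\dots,h$. We maintain a point set $A$ with the following invariant: at the start of stage $j$, every unassigned interval meets $A$, and $|A|\le2n_j$. Initially $A=C_0$.

**One stage.** While $|A|>n_{j+1}$, perform the following halving step. Write $A=\{c_1<c_2<\cdots\}$ and $A'=\{c_2,c_4,\dots\}$. Take the unassigned intervals that avoid both $C_{j+1}$ and $A'$.

Each of them meets $A$, so it contains the unique odd-indexed point in its component of $\mathbb R\setminus A'$. Group the intervals by this point. There are at most $\lceil|A|/2\rceil\le n_j$ groups, and they lie in different components. Each group is a clique avoiding $C_{j+1}$, so it has fewer than $2^{j+1}$ members.

Splitting every group in two gives two $(n_j,2^j)$-simple parts. Assign them and replace $A$ by $A'$. Every unassigned interval that avoids $C_{j+1}$ still meets $A$, so the step can be repeated.

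When the loop ends, replace $A$ by $A\cup C_{j+1}$. This establishes the invariant for $j+1$. After stage $h$ the set $A$ is empty, so every interval is assigned.

**Counting the parts.** After $s=1+\lceil\log_2\frac{n_j+1}{n_{j+1}+1}\rceil$ halvings we have $|A|\le2n_j/2^s<n_{j+1}+1$, and stage $j$ has ended. The total number of halvings is therefore at most
$$\sum_{j=0}^h\Big(2+\log_2\frac{n_j+1}{n_{j+1}+1}\Big)=2(h+1)+\log_2(n_0+1)\le3\log_2(2T).$$
Each halving creates at most two parts. ∎

## D Martingale Drift: Proofs

*Proof of Lemma 4.1.* **Lower bound.** Fix a martingale $z_\tau=\mathbb E[u\mid\mathcal F_\tau]$ in $\mathcal K$. Choose an $\mathcal F_{r_t}$-measurable vector $\eta_t$ of dual norm $1$ with $\langle\eta_t,z_{r_t}-z_{l_t}\rangle=\|z_{r_t}-z_{l_t}\|$. Use the linear losses with gradients
$$g_t=\tfrac12\big(\mathbb E[\eta_t\mid\mathcal F_{l_t}]-\eta_t\big),$$
which have dual norm at most $1$.

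Every gradient delivered before $l_t$ is $\mathcal F_{l_t}$-measurable, and $\mathbb E[g_t\mid\mathcal F_{l_t}]=0$. Hence $\mathbb E\langle g_t,x_t\rangle=0$ for any player. On the other hand,
$$-\mathbb E\langle g_t,u\rangle=\tfrac12\mathbb E\langle\eta_t,z_{r_t}-z_{l_t}\rangle=\tfrac12\mathbb E\|z_{r_t}-z_{l_t}\|.$$
Sum over $t$. The worst-case regret is at least this average over $(g_{1:T},u)$.

**Upper bound.** We treat a general family $\mathcal P$ and normalize all timestamps to $1,\dots,2T$. It suffices to find a deterministic strategy for linear losses, because the inequality $f_t(x_t)-f_t(u)\le\langle\nabla f_t(x_t),x_t-u\rangle$ transfers its guarantee to convex losses.

Deterministic strategies are maps from histories to $\mathcal K$. They form a compact convex set in the product topology. For fixed $(\mathcal I,g_{1:T},u)$, the history does not depend on the strategy, so the regret is affine and continuous in the strategy. By Fact B.3, we may assume that the player knows a finitely supported distribution $\pi$ of $(\mathcal I,g_{1:T},u)$.

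Let $\mathcal F_\tau$ be generated by the first $\tau$ events, including the gradients delivered. Set $z_\tau=\mathbb E[u\mid\mathcal F_\tau]$. The times $l_t$ and $r_t$ are stopping times, and $g_t$ is known at $r_t$. Playing $x_t=z_{l_t}$ gives
$$\mathbb E\langle g_t,x_t-u\rangle=\mathbb E\langle g_t,z_{l_t}-z_{r_t}\rangle.$$
Therefore
$$\operatorname{Val}(\mathcal P)\le\sup_\pi\ \mathbb E\sum_{t=1}^T\|z_{r_t}-z_{l_t}\|. \tag{2}$$
For a single pattern, the right side is at most $\mathfrak D(\mathcal I)$. ∎

## E Guarantees for First-Order Feedback: Proofs

### E.1 Proof of Theorem 5.3

**Lower bound.** Fix $\mathcal I\in\mathcal P$ and $n=M_b(\mathcal I)$ cliques of size $b$, no two sharing a round. Each clique has a nonempty open intersection. After reordering the cliques, we can choose points $p_1<\dots<p_n$ with $p_i$ in the intersection of clique $i$.

Given any $n$-step martingale in $\mathcal K$, let it take step $i$ at time $p_i$. By Fact B.2, each round of clique $i$ has expected drift at least half the expected length of step $i$. Thus $\mathfrak D(\mathcal I)\ge bW(n)/2$, and Lemma 4.1 gives $\operatorname{Val}(\mathcal P)\ge bW(n)/4$.

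**Upper bound.** We bound (2) by storing the pending rounds in buffers $j=0,1,\dots$, according to three rules.

1. A new round is sent to buffer $0$ as a packet of size $1$.
2. If an arriving packet brings buffer $j$ to at least $2^{j+1}$ rounds, its $2^{j+1}$ oldest rounds move at once to buffer $j+1$ as a packet.
3. A round is deleted when its feedback arrives.

Between events, buffer $j$ holds fewer than $2^{j+1}$ rounds. Give it $2^{j+1}$ slots. After each event, each newcomer that remains in the buffer takes the lowest free slot, and keeps it until it leaves.

The packets arriving at buffer $j$ are $2^j$-cliques, and no two share a round. There are therefore at most $m_j=\max_{\mathcal I\in\mathcal P}M_{2^j}(\mathcal I)$ of them. In particular, at most $\log_2(2\sigma_{\max}+2)$ buffers are used.

Each slot of buffer $j$ hosts at most $m_j$ successive stays. The rules use only past events, so the starts and ends of these stays are ordered stopping times. Set both to $2T$ for stays that do not occur. By optional stopping, $z$ sampled at these times is a martingale in $\mathcal K$. The expected total drift over the stays in one slot is thus at most $W(2m_j)\le2W(m_j)$.

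The stays of round $t$ tile $[l_t,r_t]$. By the triangle inequality,
$$\mathbb E\sum_t\|z_{r_t}-z_{l_t}\|\le\sum_j2^{j+1}\cdot2W(m_j)\le4\log_2(2\sigma_{\max}+2)\,\Gamma(\mathcal P).\qquad∎$$

### E.2 Proof of Theorem 5.5

The polytope contains $J$ subproblems, each hard at one batch size. Subproblem $j$ is addressed by the solutions of subproblems $1,\dots,j-1$. Going forwards, the adversary can use all of them. Going backwards, using one gives away the solutions of those still to come.

**Construction.** Let $s_j=j$ for all $j\in[J]$, or let $s_j=J+1-j$ for all $j\in[J]$. These choices give the two orders of batch sizes. In both cases $|s_i-s_j|=|i-j|$. Set
$$n_j=J\,16^{s_j},\qquad b_j=8^{J-s_j},\qquad a_j=2^{-s_j},\qquad S=J\,8^J.$$
Then
$$a_i\,b_j\,n_j=S\,2^{s_j-s_i}. \tag{3}$$

The pattern $\mathcal I$ has phases $1,\dots,J$. Phase $j$ consists of $n_j$ consecutive batches of size $b_j$. Thus $T\le2^{J+1}S\le32^J$ and $\sigma_{\max}<8^J$. The number of batches is $\bar n=\sum_jn_j\le2J\,16^J$.

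Consider sequences $u=(u_1,\dots,u_J)$ with $u_i\in\{\pm1\}^{n_i}$. Coordinates are triples $(i,\kappa,p)$, consisting of a *type* $i\in[J]$, a *key* $\kappa\in\prod_{i'<i}\{\pm1\}^{n_{i'}}$ and an index $p\in[n_i]$. The coordinate *matches* $u$ if $\kappa=u_{<i}$. Define
$$\varphi(u)_{(i,\kappa,p)}=a_i\,u_{i,p}\,\mathbf 1[\kappa=u_{<i}],\qquad\mathcal K=\operatorname{conv}\{\pm\varphi(u)\}_u.$$

**Part 1 (Forward direction).** Draw $u$ uniformly. In batch $p$ of phase $j$, give every round the loss $x\mapsto-u_{j,p}\,x_{(j,u_{<j},p)}$. The sign $u_{j,p}$ is independent of $u_{<j}$ and the earlier feedback, so the player's expected loss is zero. The comparator $\varphi(u)$ has loss $-\sum_ja_jb_jn_j=-JS$. Hence $\operatorname{Val}(\mathcal I)\ge JS$.

**Part 2 (Symmetrization).** In $\mathcal I^\star$ the phases occur in the order $J,\dots,1$. Number its batches $q=1,\dots,\bar n$ in time order, and let $b(q)$ be their sizes. Sample a martingale in $\mathcal K$ at the batch boundaries to obtain $z_0,\dots,z_{\bar n}$. By Fact B.2, its expected drift on $\mathcal I^\star$ is at most
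$$2\sum_qb(q)\,\mathbb E\|z_q-z_{q-1}\|_\infty.$$

Generate step $q$ by drawing two conditionally independent candidates for it, and then a uniform sign $\epsilon_q$ that selects one. Let $\eta_q^+$ and $\eta_q^-$ be signed coordinate vectors attaining the norms of the two candidate increments.

The selected vector $\eta_q$ satisfies $\mathbb E\langle\eta_q,z_{\bar n}\rangle=\mathbb E\langle\eta_q,z_q\rangle$. Given the past, the rejected vector has the same law and is independent of $z_{\bar n}$. Its expected inner product with $z_{\bar n}$ is therefore $\mathbb E\langle\eta_q,z_{q-1}\rangle$. Subtracting,
$$\mathbb E\|z_q-z_{q-1}\|_\infty=\mathbb E\langle\epsilon_q(\eta_q^+-\eta_q^-),z_{\bar n}\rangle.$$

Sum with weights $b(q)$, separate the two terms, and replace $z_{\bar n}$ by a maximum over $\mathcal K$. In each term, absorb the signs of the vectors into the $\epsilon_q$. This gives
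$$\mathfrak D(\mathcal I^\star)\le4\sup\mathbb EZ,\qquad Z=\max_u\Big|\sum_qb(q)\,\epsilon_q\,\varphi(u)_{w_q}\Big|. \tag{4}$$
The supremum is over processes in which the coordinate $w_q$ is chosen before the conditionally uniform sign $\epsilon_q$. We show that $\mathbb EZ\le13S$.

**Part 3 (Two estimates).** Let $Y_{ij}(u)$ be the part of the sum in (4) coming from batches of phase $j$ whose coordinate has type $i$. Only coordinates matching $u$ contribute. We claim that, with probability at least $1-2^{-J}$, the following hold for all $i,j,u$:

(i) $|Y_{ij}(u)|\le2S\,2^{-|i-j|}$.

(ii) If a coordinate of type greater than $i$, used in a phase before phase $j$, matches $u$, then $|Y_{ij}(u)|\le6S\,2^{-s_i-s_j}$.

If $s_i\ge s_j$, then (i) follows from (3). Suppose $s_i<s_j$. A nonzero $Y_{ij}(u)$ is determined by $u_i$ and by the first type-$i$ batch $q_0$ of phase $j$ that matches $u$. Indeed, it is a sum over the batches $q\ge q_0$ of that phase having type $i$ and the same key as $w_{q_0}$.

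For each fixed pair $(q_0,u_i)$, this is a sum of at most $n_j$ martingale differences bounded by $a_ib_j$. Fact B.4 with $x=2n_i$ has threshold
$$2a_ib_j\sqrt{n_in_j}=2S\,2^{-|i-j|}.$$
Since $n_i\ge16J$, a union bound gives failure probability at most $2n_j2^{n_i}e^{-2n_i}\le2\bar n e^{-16J}$.

In (ii), the key of the earlier coordinate determines $u_{\le i}$ before phase $j$ starts. So $Y_{ij}(u)$ is one of at most $\bar n$ martingale sums, indexed by the earlier batch. Fact B.4 with $x=16J$ has threshold
$$a_ib_j\sqrt{32Jn_j}=\sqrt{32}\,S\,2^{-s_i-s_j}.$$
The failure probability is again at most $2\bar ne^{-16J}$.

Summing over $(i,j)$, the total failure probability is at most $8J^3\,16^Je^{-16J}\le2^{-J}$.

**Part 4 (Each offset counts once).** Assume (i) and (ii), and fix $u$. Call $(i,j)$ *fresh* if a type-$i$ coordinate of phase $j$ matches $u$, but no coordinate of greater type in an earlier phase does.

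For a pair that is not fresh, either $Y_{ij}(u)=0$ or (ii) applies. These pairs contribute at most $6S\sum_{i,j}2^{-s_i-s_j}\le6S$.

Distinct fresh pairs have distinct offsets $i-j$. This is clear within one phase. If $(i,j)$ and $(i',j')$ are fresh and $j'>j$, then phase $j'$ comes first. Hence $i'\le i$, and so $i'-j'<i-j$. By (i), the fresh pairs contribute at most $2S\sum_{\delta\in\mathbb Z}2^{-|\delta|}=6S$.

Thus $Z\le12S$ with probability at least $1-2^{-J}$. Since $Z\le T/2\le2^JS$ always, $\mathbb EZ\le13S$. Lemma 4.1 and (4) give $\operatorname{Val}(\mathcal I^\star)\le52S$. ∎

### E.3 Proof of Theorem 5.6

Normalize the timestamps to $1,\dots,2T$. For a martingale $z$ in $\mathcal K$, let $\xi_i=z_{i+1}-z_i$ and define
$$F(\xi)=\sum_t\mathbb E_\epsilon\Big\|\sum_{l_t\le i<r_t}\epsilon_i\xi_i\Big\|,\qquad\rho(\xi)=\mathbb E_\epsilon\Big|\sum_i\epsilon_i\xi_i\Big|.$$
By (1), the expected drift of $z$ on $\mathcal I$ is at most $\beta\,\mathbb EF(\xi)$, and $\mathbb E\rho(\xi)\le2\beta$.

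Fix $\xi$ with $\rho=\rho(\xi)>0$, since otherwise $F(\xi)=0$. Consider the random walk that takes the step $\epsilon_i\xi_i$ at time $-i-\frac12$. Its expected drift on $\mathcal I^\star$ is exactly $F(\xi)$. By Jensen's inequality, the sum of any fixed set of its steps has expected $|\cdot|$-norm at most $\rho$. In particular, $|\xi_i|\le\rho$.

Cut the walk into pieces, ending a piece as soon as its displacement has $|\cdot|$-norm greater than $2\rho$. By Doob's maximal inequality, a piece reaches this threshold with conditional probability at most $1/2$. The $p$-th piece is therefore started with probability at most $2^{1-p}$.

Extend each piece by zero before its start and by a constant after its end. Conditionally on the history at its start, it is a martingale in $3\rho\mathcal K$. The walk is the sum of its pieces, so
$$F(\xi)\le\sum_{p\ge1}2^{1-p}\cdot3\rho\,\mathfrak D(\mathcal I^\star)=6\rho\,\mathfrak D(\mathcal I^\star).$$
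Taking expectations gives $\mathfrak D(\mathcal I)\le12\beta^2\,\mathfrak D(\mathcal I^\star)$. Lemma 4.1 completes the proof. ∎

## F Bandit Feedback with Unknown Delays: Proofs

### F.1 Proof of Theorem 5.7(a)

This is the reduction of Joulani et al. (2013). Let $n=\max_{\mathcal I\in\mathcal P}N_1(\mathcal I)$. Run $\sigma_{\max}+1$ copies of a strategy for $n$ undelayed rounds. Give each new round to the first copy that is not waiting for feedback.

The assignment depends only on the pattern. Each copy receives pairwise disjoint intervals, hence at most $n$ rounds, and shorter sequences can be completed with null outcomes. Thus $\operatorname{Val}(\mathcal P)\le(\sigma_{\max}+1)V(n,1)$. Lemma 3.2 and Theorem 5.1 give $V(n,1)\le\operatorname{Val}(\mathcal P^\star)$. ∎

### F.2 Proof of Theorem 5.7(b)

**The family.** Let $n=m^3$. A pattern in $\mathcal P$ has $n$ successive blocks of $n$ rounds. In each block, at most $m$ rounds are *late* and the rest are *prompt*. A prompt round is observed immediately after its prediction. The late rounds are observed in order, after all other events of their block and before the next block. The family contains every such pattern, so $T=m^6$ and $\sigma_{\max}=m$.

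**The problem.** We first allow a general signal, and convert to bandit feedback in Part 3. Let $\Sigma$ be an alphabet of size $4T(nT+1)$. An action $(v,Q,j)$ consists of:

- a *guess* $v\in\Sigma^n$;
- a *list* $Q$ of at most $nT$ nonempty words of length at most $n$;
- a *probe* $j\in\{0,\dots,m^2\}$, where $j=0$ means not probing.

There are three kinds of outcome.

| Outcome | Loss |
|---|---|
| null | $0$ |
| toll | $\mathbf 1[j\ne0]$ |
| target $(w,i)\in\Sigma^n\times[m^2]$ | $\mathbf 1[v\ne w]$ |

The signal gives the kind of the outcome and the loss. For a target it also displays a word. This word is $w$ if $j=i$, or if $Q$ contains every nonempty prefix of $w$. Otherwise it is the shortest nonempty prefix of $w$ missing from $Q$.

**Part 1 (Reversed family).** Consider $n'$ batches of size $b$, with $n'b\le T$. Let $Q$ hold all nonempty prefixes of the words displayed in earlier batches. Call a target round *full* if its entire word is displayed.

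Draw guesses from a distribution on $\Sigma^n$. After each batch, update it by projected gradient ascent on the gain vector $\sum_te_{w_t}$, where the sum is over the full rounds of the batch and $e_w$ is a standard basis vector. This vector has Euclidean norm at most $b$.

By Fact B.5, the expected regret against any action with guess $v$ is at most
$$b\sqrt{2n'}+\mathbb E\big|\{t:\ w_t=v,\ t\text{ is not full}\}\big|+\mathbb E[\text{tolls paid}]. \tag{5}$$

For $b=1$ and $n'=T$, never probe. Each appearance of $v$ that is not full adds a new prefix of $v$ to $Q$, so there are at most $n$ such appearances. Hence $V(T,1)\le\sqrt{2T}+n\le3m^3$.

For $b=m$ and $n'=n$, probe in each round independently with probability $1/m$, using a uniform $j\in[m^2]$. Each appearance of $v$ has $j=i$ with probability $m^{-3}$. Once this happens, all appearances of $v$ in later batches are full. The middle term of (5) is therefore at most $m^3+m$, and
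$$V(n,m)\le m\sqrt{2m^3}+(m^3+m)+m^3\le4m^3.$$

In every pattern of $\mathcal P^\star$, the reflected late rounds are among the first $m$ predictions of their block. Give the first $m$ rounds of each block to the second strategy, as one batch. All remaining rounds are prompt, and go to the first strategy. This rule does not depend on the pattern, so $\operatorname{Val}(\mathcal P^\star)\le7m^3$.

For a single known $\mathcal I\in\mathcal P$, separating late rounds from prompt ones gives the same bound.

**Part 2 (Forward family).** Draw the following independently: a uniform word $w\in\Sigma^n$, uniform indices $i_t\in[m^2]$, and coins $c_t\sim\operatorname{Bernoulli}(m^{-2})$. Round $t$ is late if $c_t=1$ and fewer than $m$ earlier rounds of its block are late.

Late rounds have outcome $(w,i_t)$, and prompt rounds are tolls. The action $(w,\emptyset,0)$ has zero loss, so it suffices to bound the player's expected loss from below.

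Let $X$ be the number of rounds in which the player probes. The action in round $t$ is independent of $(c_t,i_t)$, so the expected tolls are at least $(1-m^{-2})\mathbb EX\ge\mathbb EX/2$. If $\mathbb EX\ge m^4/4$, the expected loss is at least $m^4/8$.

Suppose instead that $\mathbb EX<m^4/4$. Define two events:

- $E_1$: some late round has $j_t=i_t$.
- $E_2$: in some block $q$, some action has $w_{\le q}\in Q_t$ or $v_t=w$.

The same independence gives $\Pr(E_1)\le m^{-4}\,\mathbb EX\le1/4$.

To bound $E_2$, run the player with the same randomness in a modified game. There, a late round of block $q$ always reports a target with loss $1$. It displays the shortest nonempty prefix of $w_{\le q}$ missing from $Q_t$, or $w_{\le q}$ itself if none is missing.

In the modified game, the actions of block $q$ are independent of the $q$-th symbol of $w$. Each action therefore triggers $E_2$ with probability at most $(nT+1)/|\Sigma|$, and $E_2$ has probability at most $1/4$. Outside $E_1$, the two games have the same actions up to and including the first that triggers $E_2$. In the real game, then, $\Pr(E_2)\le\Pr(E_1)+1/4\le1/2$.

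Outside $E_2$, every late round costs $1$. The number $L$ of late rounds is at most $m^4$. Each block contains $\min\{m,Y\}$ of them, where $Y$ is binomial with mean $m$ and variance at most $m$. Since $m\ge4$,
$$\mathbb E\min\{m,Y\}=m-\tfrac12\mathbb E|Y-m|\ge m-\tfrac12\sqrt m\ge\tfrac34m.$$
The expected loss is thus at least $\mathbb EL-m^4\Pr(E_2)\ge m^4/4$. Together, the two cases give $\operatorname{Val}(\mathcal P)\ge m^4/8$.

**Part 3 (Bandit feedback).** Number the finitely many signals $0,\dots,H-1$, giving number $0$ to the signal of the null outcome. Add to each loss the number of its signal divided by $HT$.

The new loss and the old signal determine each other, so we may take the signal to be the new loss. The null outcome remains null, the losses lie in $[0,2]$, and every regret changes by at most $1$. Therefore
$$\operatorname{Val}(\mathcal P)\ge\tfrac18m^4-1\ge\tfrac19T^{2/3},\qquad\operatorname{Val}(\mathcal P^\star)\le7m^3+1\le8\sqrt T.\qquad∎$$
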